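\documentclass[10pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Pred}{\mathsf{P}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\CC}{\mathcal{C}}


\begin{document}

\title{Tapering the Weights in Local Particle Filtering:\\ Sharp Error Rates and a Recurrence Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local particle filters avoid weight collapse by weighting the particles at each site of a random field with nearby observations only. Rebeschini and van Handel (2015) proved a dimension-free error bound for disjoint observation windows, with a bias at the block boundaries. The usual remedy is to let the windows overlap, as proposed by Bertoli and Bishop (2014), and in practice to taper them smoothly. We determine what this remedy can achieve for weakly interacting fields on a $q$-dimensional lattice. With the best taper and the best coupling of the resampling steps across sites, the worst-case error of $N$ particles at a site is of order $(\log N)^{-1/2}$ if $q=1$ and $(\log\log N)^{-1/2}$ if $q=2$. If $q\geq3$ it stays above a constant until $N$ is exponential in the number of sites. The reason is that a translation invariant taper can be made accurate if and only if its Dirichlet energy is small, and local tapers of small energy exist only when the random walk on the lattice is recurrent. In particular the Gaspari--Cohn taper is consistent on the line and inconsistent in the plane, and the bias bound announced for the enlarged blocked filter is false. Randomly shifted disjoint blocks do strictly better in every dimension. Their error is of order $(\log N)^{-1/q}$, which we show is optimal among filters that recombine the forecast particles without using the transition density.
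\end{abstract}

\section{Introduction}

The filtering problem asks for the conditional law of a hidden Markov process given noisy measurements. The particle filter \cite{gordon} approximates this law by a weighted sample, and under mixing conditions its error is bounded uniformly in time \cite{delmoral}. In a large system the weights concentrate on one particle unless the sample size is exponential in the dimension \cite{bickel,snyder}. This is the \textit{curse of dimensionality}.

When the state is a random field one can localise. Each site receives its own weights, computed from a window of observations around it. Different sites then select different particles, and the selected values are glued into composite particles. A composite particle has a \textit{seam} wherever two neighbouring sites come from different particles, and seams destroy spatial correlation. Geophysical implementations try to avoid them in two ways. The log-likelihood is tapered by a smooth function of distance, usually that of Gaspari and Cohn \cite{gaspari}, so that neighbouring sites have similar weights. The resampling steps at different sites are also coupled, so that similar weights give similar selections. See \cite{penny,farchi,crisan}, and \cite{robert} for numerical evidence of the damage that seams cause.

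\subsection{Background: The Motivating Papers}

Rebeschini and van Handel \cite{rvh} analyse disjoint windows. Their blocked particle filter has an error bound that is uniform in time and in the number of sites. The bound is small only far from the block boundaries. Bertoli and Bishop propose two ways to remove this inhomogeneity. In \cite{bb-adaptive} the partition changes over time. In \cite{bb}, which is our starting point, each block is enlarged by a radius $b$ for the update, so that the windows overlap. They announce, with the proofs omitted, that the bias then decays exponentially in $b$ at every site, even when the blocks are single sites.

Rimella and Whiteley \cite{rimella} analyse a related deterministic recursion for factorial models. There is recent theory for twisted block filters \cite{ning} and for localised ensemble Kalman filters \cite{cheng}. Fearnhead and K\"unsch \cite{fearnhead} raise the problem of extending \cite{rvh} to particle methods that reduce the discontinuities between blocks. We know of no earlier proof either of consistency or of inconsistency for particle filters with tapered weights.

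\subsection{Contribution}

We settle the question behind \cite{bb}: can overlapping windows give a small error at every site? We consider all tapers and all couplings of the resampling steps that do not use the transition density, and prove matching upper and lower bounds under the hypotheses of \cite{rvh}. The answer is yes in dimensions one and two and no in higher dimension. The deciding quantity is the Dirichlet energy of the taper. The lower bounds hold for every sample size and allow couplings that inspect the particle states. The upper bounds are attained by an explicit coupling and are uniform in time, in the site, in the observations and in the size of the lattice.

\section{Problem Setup and the Blocked Filters}

We use the model of \cite{rvh} on the torus $V=(\mathbb{Z}/L\mathbb{Z})^q$, $L\geq3$. Write $v\sim v'$ for nearest neighbours, $d$ for the graph distance, $B(v,s)$ and $B(K,s)$ for the sites within distance $s$ of a site or a set, and $\mathbf{e}_1,\dots,\mathbf{e}_q$ for the unit vectors. The state $X_n$ and the observation $Y_n$ take values in products $\prod_v\mathbb{X}^v$ and $\prod_v\mathbb{Y}^v$ of Polish spaces. The transition density with respect to $\psi=\bigotimes_v\psi^v$ and the observation density are
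$$
p(x,z)=\prod_{v\in V}p^v(x,z^v),\qquad g(x,y)=\prod_{v\in V}g^v(x^v,y^v).
$$
Each factor is a probability density in its second argument, and $p^v$ depends on $x$ only through the sites in $B(v,r)$. There are at most $\Delta:=(2r+1)^q$ such sites. We fix $r\geq1$ and $\varepsilon,\kappa\in(0,1)$. A \textit{model} is any system of this form with
\begin{equation}\label{eq:model}
\varepsilon\leq p^v\leq\varepsilon^{-1},\qquad \kappa\leq g^v\leq\kappa^{-1}\qquad\text{for all }v\in V.
\end{equation}

The initial state $x$ and the observations are fixed and arbitrary, so $\E$ refers only to the randomness of an algorithm. Write $g_n^u$ for the function $z\mapsto g^u(z^u,Y_n^u)$. For a measure $\rho$, let $\Pred\rho$ be its prediction under $p$, let $\B^I\rho$ be its marginal on $I\subseteq V$, and let $F\cdot\rho$ be the probability measure proportional to $F\rho$. The exact filter is
$$
\pi_0=\delta_x,\qquad \pi_n=\Big(\prod_{u\in V}g_n^u\Big)\cdot\Pred\pi_{n-1}.
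$$
We write $\|\mu-\nu\|_I$ for the supremum of $|\mu(f)-\nu(f)|$ over $|f|\leq1$ depending only on the sites in $I$. We drop the subscript when $I=V$.

\begin{definition}
The error of an approximation $\hat\pi_n$ at the site $v$ is
$$
\err_n(v):=\sup_{f}\E|\hat\pi_n(f)-\pi_n(f)|,
$$
where $|f|\leq1$ depends only on the site $v$. The error $\Err$ of an algorithm is the supremum of $\err_n(v)$ over all models on $V$, initial states, observation sequences, times $n$ and sites $v$.
\end{definition}

\subsection{Blocked Particle Filter}

Given a partition $\mathcal{K}$ of $V$, let $\mathsf{S}^N\rho$ be the empirical measure of $N$ independent samples of $\rho$ and set
\begin{equation}\label{eq:block}
\hat\pi_n=\bigotimes_{K\in\mathcal{K}}\B^K\Big[\Big(\prod_{u\in B(K,b)}g_n^u\Big)\cdot\mathsf{S}^N\Pred\hat\pi_{n-1}\Big].
\end{equation}
The blocked filter is the case $b=0$. Let $\partial K=\{v\in K:B(v,r)\not\subseteq K\}$, let $|\mathcal{K}|_\infty$ be the largest block size, and let $\Delta_{\mathcal{K}}$ be the largest number of blocks within distance $r$ of a block.

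\begin{theorem}[{\cite[Theorem 2.1]{rvh}}]\label{thm:rvh}
If $\varepsilon$ exceeds a constant less than $1$ that depends only on $\Delta$ and $\Delta_{\mathcal{K}}$, then for $b=0$, all $n$ and all $v\in K\in\mathcal{K}$,
$$
\err_n(v)\leq\beta_0\Big[e^{-\beta_1d(v,\partial K)}+\frac{e^{\beta_2|\mathcal{K}|_\infty}}{\sqrt N}\Big],
$$
where $\beta_0,\beta_1,\beta_2\in(0,\infty)$ depend only on $\varepsilon,\kappa,r,\Delta,\Delta_{\mathcal{K}}$.
\end{theorem}

We assume throughout that $\varepsilon$ is close enough to $1$ for this theorem to apply when $\Delta_{\mathcal{K}}\leq3^q$, and that
\begin{equation}\label{eq:weak}
(1-\varepsilon^4)\Delta(\Delta+1)\leq1/4.
\end{equation}
The lower bounds use neither assumption. The letters $c,C$ denote positive constants that depend only on $q,r,\varepsilon,\kappa$, and $\asymp$ means equality up to such constants.

For an integer $\ell$, cut each coordinate circle into $\lceil L/\ell\rceil$ arcs of lengths as equal as possible, take the product partition, and translate it by a uniform element of $V$. We call this the \textit{shifted partition}. Its cells have at most $\ell^q$ sites and diameter at most $q\ell$. Any given edge joins two different cells with probability at most $2/\ell$. For $\ell\geq2r+2$ we have $\Delta_{\mathcal{K}}\leq3^q$, and averaging Theorem \ref{thm:rvh} over the shift gives
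\begin{equation}\label{eq:shift}
\Err\leq C/\ell+e^{C\ell^q}/\sqrt N.
\end{equation}

\subsection{Enlarged Blocked Particle Filter}

The enlarged filter of \cite{bb} is (\ref{eq:block}) with $b>0$. Its ideal version $\pi_n^E$ omits $\mathsf{S}^N$. With single-site blocks and $b$ at least the diameter of $V$, this is the fully factorised filter of Boyen and Koller \cite{boyen}. Theorem 4 and Corollary 1 of \cite{bb} assert that for single-site blocks the bias is $O(e^{-\beta b})$. This is not so.

\begin{proposition}\label{prop:false}
For every $\varepsilon,\kappa\in(0,1)$ there is a model in which the ideal enlarged filter with single-site blocks satisfies $\|\pi_n^E-\pi_n\|_{\{v\}}\geq c$ for all $b$, all $v$ and all $n\geq3$.
\end{proposition}

The proof is in Section \ref{sec:model}. The product in (\ref{eq:block}) puts seams between the blocks however large $b$ is. It is natural to hope that a smoother window or a coupled resampling step repairs this, so we now allow both.

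\section{Tapered Particle Filtering}

\begin{definition}
A \emph{recombination filter} starts from $\hat\pi_0=\delta_x$. At step $n$ it draws $x_1,\dots,x_N$ independently from $\Pred\hat\pi_{n-1}$ and computes a probability measure
$$
\Gamma_n=\Gamma_n(x_1,\dots,x_N;\omega)\quad\text{on the maps }a:V\to\{1,\dots,N\}.
$$
Then $\hat\pi_n$ is the law of the composite particle $(x^v_{a(v)})_{v\in V}$ under $a\sim\Gamma_n$. Here $\omega$ is auxiliary randomness, independent of the sampling and possibly shared between steps. The \emph{rule} $\Gamma_n$ is any measurable map. It may depend on $n$, $V$, the local spaces, $g$ and the observations, but not on $p$.
\end{definition}

\begin{definition}
A \emph{taper} is a deterministic family of functions $\phi_v:V\to[0,1]$ with $\phi_v(v)=1$. It has range $b$ if each $\phi_v$ vanishes outside $B(v,b)$. It is translation invariant if $\phi_v(u)=\phi(u-v)$. Its weights and its \emph{energy} are
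$$
w_i^v\propto\prod_{u\in V}g_n^u(x_i)^{\phi_v(u)},\quad\sum_iw_i^v=1,\qquad\qquad\|\nabla\phi\|^2:=\max_{v\sim v'}\sum_{u\in V}\big(\phi_v(u)-\phi_{v'}(u)\big)^2.
$$
A recombination filter is \emph{tapered} by $\phi$ if its resampling is unbiased for these weights: for every ensemble, site $v$ and index $i$, the mean of $\Gamma_n(a(v)=i)$ over $\omega$ is $w_i^v$.
\end{definition}

The filter (\ref{eq:block}) with a fixed partition is tapered, with $\phi_v$ the indicator of the enlarged block of $v$. The definition places no restriction on how the sites are coupled. It includes common random numbers, sorting, and optimal transport with any cost. The shifted blocked filter is a recombination filter. It is not tapered, because its windows are random.

\subsection{Layered Resampling}\label{sec:layer}

The following rule gives our upper bounds. Fix an integer $\ell\geq1$ and draw the shifted partition once. For a cell $K$ let $\overline K=B(K,2r\ell)$. Put
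$$
\eta:=\max_{v}\sum_{u\in B(v,(q+2r)\ell)}\big(1-\phi_v(u)\big),\qquad\alpha:=\kappa^{2\eta}.
$$
At step $n$ and for $v\in K$, flatten the taper on $\overline K$ by setting
$$
W^v:=\prod_{u\in\overline K}g_n^u\prod_{u\notin\overline K}(g_n^u)^{\phi_v(u)},\qquad\tilde w_i^v:=\frac{W^v(x_i)}{\sum_jW^v(x_j)}.
$$
Flattening changes an unnormalised weight by a factor in $[\kappa^\eta,\kappa^{-\eta}]$, so $w_i^v\geq\alpha\tilde w_i^v$. For nonempty $S\subseteq K$ define
$$
\gamma_i^S:=\Big(\min_{v\in S}\tilde w_i^v-\max_{v\in K\setminus S}\tilde w_i^v\Big)_+,\qquad\gamma^S:=\sum_i\gamma_i^S,
$$
where the empty maximum is $0$. Thus $\gamma_i^S$ is the length of the set of $t>0$ for which $\{v\in K:\tilde w_i^v>t\}=S$. Hence
\begin{equation}\label{eq:layers}
\sum_{S\ni v}\gamma_i^S=\tilde w_i^v,\qquad\sum_{S\ni v,v'}\gamma_i^S=\min(\tilde w_i^v,\tilde w_i^{v'}).
\end{equation}
Each cell is now split into \textit{pieces}, using fresh randomness at every step.
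\begin{enumerate}
\item With probability $1-\alpha$ the cell is \textit{scattered}. Each site $v$ is its own piece, with weights $(w_i^v-\alpha\tilde w_i^v)/(1-\alpha)$.
\item Otherwise, give each $S$ an independent exponential clock of rate $\gamma^S$. The \textit{label} $S(v)$ of $v$ is the first set containing $v$ to ring. The sites with label $S$ form an \textit{ordinary} piece, with weights $\gamma_i^S/\gamma^S$.
\end{enumerate}
Under $\Gamma_n$ every piece independently selects one index according to its weights.

The rates of the sets containing $v$ sum to one. So in case 2 we have $S(v)=S$ with probability $\gamma^S$, and (\ref{eq:layers}) shows that the filter is tapered by $\phi$. Two sites get different labels exactly when the first set to ring that contains either of them does not contain both. Therefore, given the ensemble and in case 2,
\begin{equation}\label{eq:cut}
\Prob\big(S(v)\neq S(v')\big)\leq\sum_i|\tilde w_i^v-\tilde w_i^{v'}|.
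\end{equation}
The clocks are a version of the rounding scheme of Kleinberg and Tardos \cite{kleinberg}. Here they choose only the seams, and all composite particles share the same seams.

\section{Main Results and Discussion}

\begin{theorem}[Main result]\label{thm:main}
There is a constant $C$ such that the following holds whenever $N\geq16$ and $|V|\geq C\log N$.
\begin{enumerate}
\item[(a)] Over all recombination filters with $N$ particles, $\inf\Err\asymp(\log N)^{-1/q}$.
\item[(b)] Over all tapers and all tapered filters with $N$ particles,
$$
\inf\Err\asymp\begin{cases}(\log N)^{-1/2},&q=1,\\(\log\log N)^{-1/2},&q=2,\\1,&q\geq3.\end{cases}
$$
\end{enumerate}
The upper bounds hold for every $V$.
\end{theorem}

So a tapered filter in the plane needs a number of particles that is doubly exponential in the inverse squared error, once the lattice is large. In three dimensions it needs $N\geq e^{c|V|}$ to bring the error below a fixed constant. The next two theorems concern a given taper.

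\begin{theorem}[Bounding the error from below]\label{thm:lower}
Every filter tapered by a translation invariant $\phi$, with any number of particles, satisfies
$$
\Err\geq c\max_{1\leq j\leq q,\ k\geq1}\frac1k\min\Big(1,\ \|\phi-\phi(\cdot-k\mathbf{e}_j)\|_2^2\Big).
$$
For rules that see the particles only through their likelihoods, there is a single model in which this bound holds for $\max(\err_{n-1}(v),\err_{n+1}(v))$, at every site $v$, for every $n\geq2$ and every observation sequence.
\end{theorem}

\begin{theorem}[Bounding the error from above]\label{thm:upper}
For any taper of range $b$ and any $\ell\geq1$, layered resampling satisfies
$$
\Err\leq C\Big(\|\nabla\phi\|+\frac1\ell+\eta\Big)+\frac{\exp\big(C(b^q+\ell^{q+1})\big)}{N^{1/3}}.
$$
\end{theorem}

\subsection{Spatial Homogeneity}

Translation invariant tapers treat all sites alike, which was the aim of \cite{bb}. Let $\Err^*(\phi)$ be the infimum of $\Err$ over all $N$ and all filters tapered by $\phi$.

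\begin{corollary}[Energy criterion]\label{cor:energy}
For every translation invariant taper,
$$
c\min(1,\|\nabla\phi\|^2)\leq\Err^*(\phi)\leq C\|\nabla\phi\|^{1/(q+2)}.
$$
\end{corollary}

By the Dirichlet principle \cite{lyons}, finitely supported functions on $\mathbb{Z}^q$ with $\phi(0)=1$ can have arbitrarily small energy exactly when the simple random walk is recurrent. This explains the role of $q\leq2$.

\begin{corollary}[Standard windows]\label{cor:standard}
Let $L\geq4b$.
\begin{enumerate}
\item[(a)] If $\phi_v$ is the indicator of $B(v,b)$, $b\geq1$, then $\Err^*(\phi)\geq c$ in every dimension.
\item[(b)] Let $\varphi:\mathbb{R}^q\to[0,1]$ be $C^2$ and supported in the unit ball, with $\varphi(0)=1$, and let $\phi(z)=\varphi(z/b)$. For large $b$ we have $\Err^*(\phi)\asymp b^{-1/2}$ if $q=1$ and $\Err^*(\phi)\asymp1$ if $q\geq2$, with constants that also depend on $\varphi$.
\end{enumerate}
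\end{corollary}

Part (a) shows that no coupling rescues the windows of \cite{bb}. Part (b) applies to the Gaspari--Cohn function.

\subsection{How to Choose the Weights}

Corollary \ref{cor:standard} shows that success on a one-dimensional benchmark need not carry over to the plane. There, widening a taper of fixed shape leaves its energy of order one, and the shape must change as well. A logarithmic profile is optimal up to constants (Section \ref{sec:conseq}).

In every dimension it is better to average weights than to taper log-weights. Take the normalised weights of the cell containing $v$ and average them over all shifts of the partition. The resulting weights are deterministic and treat all sites alike. They differ by $O(1/\ell)$ in total variation between neighbouring sites, whatever $q$ is. The shifted blocked filter is an unbiased resampling scheme for them, and it attains the optimal rate of Theorem \ref{thm:main}(a).

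\subsection{Discussion on the Seams}

The mechanism is easy to describe informally. The log-ratio of two neighbouring weights is $\sum_u(\phi_v(u)-\phi_{v'}(u))\log g_n^u$ plus a constant. For a smooth window this is a sum of about $b^q$ weakly dependent terms of size $1/b$, so its variance is about $b^{q-2}$. Smoothness of the taper therefore does not give smoothness of the weights. The lower bounds above are proved with one test model, but seams occur in all models with informative observations.

\begin{proposition}\label{prop:seams}
Take any model, with any $\varepsilon\in(0,1)$, in which each $\log g_n^u$ has variance at least $\varsigma^2$ under the normalised measure $\psi^u$. Perform one step of a tapered filter from any fixed measure $\nu$. Then for all $v,v'$,
$$
\limsup_{N\to\infty}\E\,\Gamma_n\big(a(v)=a(v')\big)\leq\exp\big(-\varepsilon^2\kappa^2\varsigma^2\|\phi_v-\phi_{v'}\|_2^2/8\big).
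$$
\end{proposition}

\begin{proof}
For $h\in[0,1]^V$ let $\Lambda(h)=\log\Pred\nu\big(\prod_u(g_n^u)^{h(u)}\big)$. Its Hessian is the covariance matrix of $(\log g_n^u)_u$ under the tilted law. That law is a mixture, over the previous state, of product measures. Each factor has density at least $\varepsilon^2\kappa^2$ relative to the normalised $\psi^u$. So the Hessian is at least $\varepsilon^2\kappa^2\varsigma^2$ times the identity. Given the ensemble, the probability that $a(v)=a(v')$ is at most $\sum_i(w_i^vw_i^{v'})^{1/2}$. By the law of large numbers this tends to $\exp[\Lambda(\frac{\phi_v+\phi_{v'}}2)-\frac12\Lambda(\phi_v)-\frac12\Lambda(\phi_{v'})]$, and strong convexity gives the claim.
\end{proof}

For $q\geq3$ and a taper of fixed shape, this large-sample probability of sharing a particle tends to zero as the window grows.

\subsection{Proof Strategy}

The steps for the lower bounds (Section \ref{sec:lower}) are:
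\begin{enumerate}
\item constructing a model in which a small error forces few seams;
\item showing that few seams force the mean of the selected particle to vary slowly with the site, in $\ell^2(V)$;
\item applying a capacity estimate to this mean.
\end{enumerate}
The steps for the upper bounds (Section \ref{sec:upper}) are:
\begin{enumerate}
\item comparing the algorithm with an ideal filter that has the same seams;
\item showing that the ideal filter has summable correlations, so that the energy controls the seams;
\item showing that the ideal filter is accurate away from the seams.
\end{enumerate}

\section{Proof of the Lower Bounds}\label{sec:lower}

\subsection{A Test Model}\label{sec:model}

The local state is $(U,A,Z,D)\in\mathbb{S}^3\times\{\pm1\}^3$, where $\mathbb{S}^3$ is the unit sphere of $\mathbb{R}^4$. Observations lie in $\mathbb{S}^3$, and all reference measures are uniform. Put $\theta=(1-\sqrt\varepsilon)/2$, $\sigma=\frac14\log\kappa^{-1}$, and
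$$
\bar A^v=\frac1{2q+1}\sum_{u\in B(v,1)}A^u,\qquad\bar Z^v=\frac1{2q}\sum_{u\sim v}Z^u.
$$
With tildes marking the new state, define
$$
p^v=\big(1+\theta\tilde Z^v\bar A^v\big)\big(1+\theta\tilde D^vZ^v\bar Z^v\big),\qquad g^v\propto e^{\sigma\langle U^v,Y^v\rangle}.
$$
Then (\ref{eq:model}) holds with strict inequalities. The variables $U$ and $A$ are drawn afresh at every step. The signs $Z$ at neighbouring sites are correlated through $A$, and $D$ records this correlation one step later. The signs are independent of $U$, so under $\pi_n$ they have their prior law. With $c_0=\theta^2/(2q+1)^2$ we get, for $n\geq2$ and $v\sim v'$,
\begin{equation}\label{eq:truth}
\pi_n(Z^vZ^{v'})=c_0|B(v,1)\cap B(v',1)|\geq2c_0,\qquad\pi_{n+1}(D^v)=\theta\,\pi_n(Z^v\bar Z^v)\geq2\theta c_0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:false}]
The update does not change the law of the signs, so $\pi_n^E(Z^v)=0$ for $n\geq2$. Since $\pi_n^E$ is a product over sites, $\pi^E_{n+1}(D^v)=\theta\,\pi_n^E(Z^v\bar Z^v)=0$. Compare with (\ref{eq:truth}).
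\end{proof}

Call a rule \textit{blind} if it does not depend on the signs of the particles. Every rule that uses only likelihoods is blind. We treat blind rules first and remove this restriction in Section \ref{sec:aware}.

\subsection{Seams and the Selected Particle}

Let $s_n(v,v')=\E\,\Gamma_n(a(v)\neq a(v'))$ and $\chi_n(u)=\sum_i\Gamma_n(a(u)=i)^2$.

\begin{lemma}\label{lem:seam}
For a blind rule, $\E\chi_n(v)\leq\err_n(v)$ for $n\geq1$. For $n\geq2$ and $v\sim v'$,
$$
s_n(v,v')\leq C_1\max\big(\err_{n-1}(v),\err_{n+1}(v)\big),\qquad C_1:=1+\frac{2q}{\theta c_0}.
$$
\end{lemma}

\begin{proof}
Let $\mathcal{G}$ be generated by $\omega$ and the $U$-coordinates of all particles at all times. All the $\Gamma_n$ are $\mathcal{G}$-measurable. Given $\mathcal{G}$, the signs $A_i^u$ at each time are independent and fair. Hence $\E\chi_n(v)=\E\,\hat\pi_n(A^v)^2\leq\E|\hat\pi_n(A^v)|$. This proves the first claim, because $\pi_n(A^v)=0$.

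Each particle $x_i$ at step $n$ is drawn from $p(\hat x_i,\cdot)$, where the parents $\hat x_i$ are independent samples of $\hat\pi_{n-1}$. Given $\mathcal{G}$, the mean of $A^u(\hat x_i)A^{u'}(\hat x_j)$ is $0$ if $u\neq u'$. If $u=u'$, it is $1$ for $i=j$ and $\chi_{n-1}(u)$ for $i\neq j$. So
$$
\E[Z_i^vZ_j^{v'}\,|\,\mathcal{G}]=c_0\sum_{u\in B(v,1)\cap B(v',1)}\Big(1-\mathbf{1}_{i\neq j}\big(1-\chi_{n-1}(u)\big)\Big).
$$
Average over $(i,j)=(a(v),a(v'))$ and use (\ref{eq:truth}):
$$
\pi_n(Z^vZ^{v'})-\E\,\hat\pi_n(Z^vZ^{v'})=c_0\,\E\Big[\Gamma_n\big(a(v)\neq a(v')\big)\sum_{u\in B(v,1)\cap B(v',1)}\big(1-\chi_{n-1}(u)\big)\Big].
$$
This is nonnegative. Keeping only $u=v$ shows that it is at least $c_0(s_n(v,v')-\E\chi_{n-1}(v))$. Blindness also gives $\E\,\hat\pi_{n+1}(D^v)=\theta\,\E\,\hat\pi_n(Z^v\bar Z^v)$. Therefore
$$
\err_{n+1}(v)\geq\frac{\theta c_0}{2q}\big(s_n(v,v')-\err_{n-1}(v)\big).\qedhere
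$$
\end{proof}

Fix $n\geq2$ and let $\xi_i^u=\langle U_i^u,Y_n^u\rangle$ for the particles at step $n$. Whatever the observations are, these variables are independent with density $\frac2\pi\sqrt{1-t^2}$ on $[-1,1]$. They are also independent of $\omega$. The exact posterior mean of $\langle U^u,Y_n^u\rangle$ is
$$
\bar m:=\E[\xi e^{\sigma\xi}]/\E[e^{\sigma\xi}]\in(0,1),
$$
where $\xi$ has that density. Let $\mu_v$ be the law of the whole vector $\xi_{a(v)}\in\mathbb{R}^V$, averaged over the ensemble, $\omega$ and $a\sim\Gamma_n$. Let $m_v\in\mathbb{R}^V$ be its mean, and let $T(v,v')=\frac12\|\mu_v-\mu_{v'}\|$. Directly from the definitions,
\begin{equation}\label{eq:basic}
T(v,v')\leq s_n(v,v'),\qquad m_v(v)\geq\bar m-\err_n(v),\qquad|m_v(u)-m_{v'}(u)|\leq2T(v,v').
\end{equation}

\begin{lemma}\label{lem:selected}
We have $\|m_v\|_2^2\leq2\log N$. If the filter is tapered, then for all $v,v'$,
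$$
T(v,v')\geq\frac{\|m_v-m_{v'}\|_2^2}{4+\|m_v-m_{v'}\|_2^2}.
$$
\end{lemma}

\begin{proof}
For a unit vector $t$, Hoeffding's lemma gives $\langle t,m_v\rangle\leq\E\max_i\langle t,\xi_i\rangle\leq\sqrt{2\log N}$.

For a tapered filter, $w_i^v\propto\exp(\sigma\langle\phi_v,\xi_i\rangle)$. By symmetry $\mu_v$ is the law of $\xi_1$ under the joint density
$$
N\,w_1^v\,\prod_{i,u}\tfrac2\pi\sqrt{1-(\xi_i^u)^2}.
$$
The function $-\log w_1^v$ is convex in $(\xi_1,\dots,\xi_N)$, and $-\frac12\log(1-t^2)$ has second derivative at least $1$. So the density is $e^{-\Psi}$ on an open cube, with $\nabla^2\Psi\geq I$. The Brascamp--Lieb inequality \cite{brascamp} states that under such a density a linear function with unit gradient has variance at most $1$.

Now couple $\xi\sim\mu_v$ and $\xi'\sim\mu_{v'}$ so that they differ with probability $T=T(v,v')$. Let $R=\langle t,\xi-\xi'\rangle$, with $t$ a unit vector in the direction of $m_v-m_{v'}$. Then $\E R=\|m_v-m_{v'}\|_2$ and $\mathrm{Var}\,R\leq4$. By Cauchy--Schwarz, $(\E R)^2\leq T\,\E R^2\leq T(4+(\E R)^2)$.
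\end{proof}

The point is that the second bound does not depend on $N$. It holds even when the weights are degenerate.

\subsection{The Lower Bounds in Theorem \ref{thm:main}}

Take $n=2$, and let $\mathfrak{e}$ be the largest error in the test model over all sites and times $1,2,3$. By Lemma \ref{lem:seam} and the triangle inequality, $T(v,v')\leq C_1\mathfrak{e}\,d(v,v')$. Put $c_1=\bar m/(8qC_1)$, and call an integer $k\geq1$ \textit{admissible} if $k\mathfrak{e}\leq c_1$. It suffices to bound the admissible integers from above, since $\mathfrak{e}>c_1/k$ for every other $k$. For admissible $k$, (\ref{eq:basic}) gives
\begin{equation}\label{eq:plateau}
m_v(u)\geq\bar m/2\quad\text{if }d(u,v)\leq qk,\qquad\qquad T(v,v+k\mathbf{e}_j)\leq1/2.
\end{equation}
Assume $|V|\geq32\bar m^{-2}\log N$. If $k\leq L$ is admissible, then $k^q\bar m^2/4\leq\|m_v\|_2^2\leq2\log N$. In particular $L$ is not admissible, and so neither is any larger integer. Thus every admissible $k$ is at most $C(\log N)^{1/q}$, which proves the lower bound in (a).

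Suppose now that the filter is tapered. Lemma \ref{lem:selected} and (\ref{eq:plateau}) give $\|m_v-m_{v+k\mathbf{e}_j}\|_2\leq2$. Define
$$
f_0(z)=\frac1{|V|}\sum_vm_v(v+z),\qquad f(z)=\frac1{k^q}\sum_{t\in\{0,\dots,k-1\}^q}f_0(z-t).
$$
By the triangle inequality, $\|f\|_2\leq\sqrt{2\log N}$ and $\|f_0-f_0(\cdot-k\mathbf{e}_j)\|_2\leq2$. The sum over $t_j$ telescopes, so $\|f-f(\cdot-\mathbf{e}_j)\|_2\leq2/k$. Therefore
$$
f(0)\geq\bar m/2,\qquad\mathcal{E}(f):=\sum_{j=1}^q\|f-f(\cdot-\mathbf{e}_j)\|_2^2\leq4q/k^2.
$$

The form $\mathcal{E}$ is diagonal in the Fourier basis. Its eigenvalue at the frequency $y\in(-L/2,L/2]^q\cap\mathbb{Z}^q$ is $\sum_j4\sin^2(\pi y_j/L)\geq16|y|_\infty^2/L^2$. For $M\geq1$, at most $(3M)^q$ frequencies have $|y|_\infty\leq M$. Hence the ordered eigenvalues $0=\lambda_0\leq\lambda_1\leq\cdots$ satisfy $\lambda_i\geq(i/|V|)^{2/q}$. Let $J=\lfloor\bar m^2|V|/(32\log N)\rfloor\geq1$. Split the Fourier expansion of $f(0)$ at $J$ and apply Cauchy--Schwarz to both parts:
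$$
\frac{\bar m}2\leq\sqrt{\frac J{|V|}}\,\|f\|_2+\sqrt{\mathcal{E}(f)\,G}\leq\frac{\bar m}4+\frac{\sqrt{4qG}}k,\qquad G:=\frac1{|V|}\sum_{i=J}^{|V|-1}\frac1{\lambda_i}.
$$
So $k^2\leq CG$. Since $|V|/J\leq C\log N$, we have $G\leq C\log N$ for $q=1$, $G\leq C\log\log N$ for $q=2$, and $G\leq C$ for $q\geq3$. This proves the lower bounds in (b).

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\mathfrak{e}=\max(\err_{n-1}(v),\err_{n+1}(v))$. We may assume $\mathfrak{e}\leq1/2$. Write $w_i=w_i^v$. The law of these weights is the same at all times. By Jensen's inequality in $\omega$ and Lemma \ref{lem:seam}, $\E\sum_iw_i^2\leq\E\chi_{n-1}(v)\leq1/2$. In particular $N\geq2$, and
\begin{equation}\label{eq:nondeg}
N\,\E[w_1(1-w_1)]\geq1/2.
\end{equation}

Take sites $u\neq u'$ with $\phi_v(u)\geq\phi_v(u')$ and let $\Xi=\xi_1^u-\xi_1^{u'}$, so that $\E\,\Xi^2=1/2$. Let $w_1'$ be the value of $w_1$ after exchanging $\xi_1^u$ and $\xi_1^{u'}$. Let $w_1^\circ$ be its value after setting both to zero. Then $w_1^\circ$ is independent of $\Xi$, and by symmetry
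$$
m_v(u)-m_v(u')=N\,\E[w_1\Xi]=\tfrac N2\,\E[(w_1-w_1')\Xi].
$$
The logits of $w_1$ and $w_1'$ differ by $\sigma(\phi_v(u)-\phi_v(u'))\Xi$, and both lie within $2\sigma$ of the logit of $w_1^\circ$. The derivative $w(1-w)$ of the logistic function changes by a factor of at most $e^{2\sigma}$ over a distance $2\sigma$. Using this twice, and then (\ref{eq:nondeg}),
$$
m_v(u)-m_v(u')\geq\tfrac N4\,\sigma e^{-2\sigma}\big(\phi_v(u)-\phi_v(u')\big)\E[w_1^\circ(1-w_1^\circ)]\geq\tfrac18\,\sigma e^{-4\sigma}\big(\phi_v(u)-\phi_v(u')\big).
$$
Translation invariance gives $m_{v+z}(u)=m_v(u-z)$, so $\|m_v-m_{v+z}\|_2\geq c\|\phi-\phi(\cdot-z)\|_2$. It also gives $T(v,v+k\mathbf{e}_j)\leq k\,T(v,v+\mathbf{e}_j)$, which is at most $C_1k\mathfrak{e}$ by Lemma \ref{lem:seam}. Lemma \ref{lem:selected} now proves the theorem for blind rules.

\subsection{Rules that Inspect the States}\label{sec:aware}

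Replace the local space by $\mathbb{S}^3\times[0,1)$, with points $(U,\zeta)$ and the uniform measure. In model number $t$, read the signs $(A,Z,D)$ from the binary digits $t,t+1,t+2$ of $\zeta$, and define $p^v$ and $g^v$ as before. Start from $\zeta=0$. These models differ only in $p$, so a recombination filter uses the same rule in all of them.

Given an ensemble $\mathbf{x}$, form $\mathbf{x}'$ by replacing those three digits with fresh fair bits in every coordinate. The $\zeta$-coordinates of $\mathbf{x}'$ are uniform. They are independent of the $U$-coordinates, the signs, $\omega$ and the past. So $\Gamma_n(\mathbf{x}';\omega)$ defines a blind filter for the test model, with these coordinates as extra auxiliary randomness. Its law does not depend on $t$. If the original filter is tapered, this one has the same taper.

If $\mathbf{x}$ is uniformly distributed, then so is $\mathbf{x}'$, and their $\zeta$-coordinates differ by at most $2^{1-t}$. Approximating $\Gamma_n$ in $L^1$ by uniformly continuous functions of $\zeta$ shows that
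$$
\E\|\Gamma_n(\mathbf{x};\omega)-\Gamma_n(\mathbf{x}';\omega)\|\to0\qquad\text{as }t\to\infty.
$$
The same holds for the actual ensemble, whose density given $\omega$ and the past is at most $\varepsilon^{-N|V|}$. Hence the two filters can be coupled to draw the same ensembles at times $1,2,3$ with probability tending to one. Their errors on functions of $(U,A,Z,D)$ at those times then differ by $o(1)$. As $\Err$ is a supremum over models, the lower bounds for blind rules hold for all rules. This completes the proofs of Theorem \ref{thm:lower} and of the lower bounds in Theorem \ref{thm:main}.

\section{Proof of the Upper Bounds}\label{sec:upper}

We prove Theorem \ref{thm:upper}. Write $\tau=N^{-1/3}$, and let $\CC$ denote any quantity of the form $\exp(C(b^q+\ell^{q+1}))$. Increasing $b$ if necessary, assume $b\geq(q+2r)\ell$. We may also assume $\ell^q4^{-\ell}\leq1/4$ and $N\geq2^{\ell^q}$, since otherwise the bound is trivial for a suitable $C$. Until Section \ref{sec:bias} we condition on the shifted partition. Let $\mathcal{F}_k$ be generated by the algorithm up to the end of step $k$.

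\subsection{An Ideal Filter with the Same Seams}

At step $k$ put $\rho_k=\Pred\hat\pi_{k-1}$ and $\overline W^v=W^v/\rho_k(W^v)$. Then $M^{-1}\leq\overline W^v\leq M$ with $M=\kappa^{-2(2b+1)^q}$. For a cell $K$, a fixed site $v_K\in K$ and nonempty $S\subseteq K$, define
$$
F^S:=\Big(\min_{v\in S}\overline W^v-\max_{v\in K\setminus S}\overline W^v\Big)_++\tau\,\overline W^{v_K}.
$$
We have $0<F^S\leq2M$ and $\rho_k(F^S)\geq\tau$. For any $v\in K$, the function $F^S$ depends only on the sites in $B(v,2b)$. All the $W^v$ of a cell share the factor $\prod_{u\in\overline K}g_k^u$. Hence
\begin{equation}\label{eq:factor}
F^S=H^S\prod_{u\in\overline K}g_k^u,\qquad\text{where $H^S$ depends only on sites outside }\overline K.
\end{equation}

For a probability measure $\nu$, let $\Phi_k\nu$ be the following product over the pieces $Q$ of step $k$. An ordinary piece with label $S$ gets the factor $\B^Q(F^S\cdot\Pred\nu)$. A scattered site keeps its factor from $\hat\pi_k$. The pieces and the functions $F^S$ are those of the actual run, and do not vary with $\nu$. Define
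$$
\tilde\pi_n:=\Phi_n\cdots\Phi_{n_0+1}\hat\pi_{n_0},\qquad n_0:=\max(n-\ell,0).
$$

\subsection{Bounding the Variance}

\begin{lemma}\label{lem:variance}
If $|f|\leq1$ depends only on a ball $I$ of radius $3b$, then $\E|\hat\pi_n(f)-\tilde\pi_n(f)|\leq\CC\tau$. For every ball $J$ of radius $2b$, we have $\E\|\Pred\hat\pi_n-\Pred\tilde\pi_n\|_J\leq\CC\tau$.
\end{lemma}

\begin{proof}
The first claim implies the second. Indeed, with $p^J=\prod_{v\in J}p^v$,
\begin{equation}\label{eq:smooth}
\|\Pred\nu-\Pred\nu'\|_J=\int\big|\nu(p^J(\cdot,z))-\nu'(p^J(\cdot,z))\big|\,\psi^J(dz).
\end{equation}
Here $p^J$ and the total mass of $\psi^J$ are at most $\varepsilon^{-|J|}$, and $p^J(\cdot,z)$ depends only on a ball of radius $3b$.

\textit{Step 1: one sampling step.} Condition on $\mathcal{F}_{k-1}$. We have $N\tilde w_i^v=\overline W^v(x_i)/\hat z$, where $\hat z=N^{-1}\sum_j\overline W^v(x_j)\geq M^{-1}$ and $\E|\hat z-1|\leq M/\sqrt N$. Therefore
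\begin{equation}\label{eq:weights}
\E\max_{i,\,v\in K}|N\tilde w_i^v-\overline W^v(x_i)|\leq\CC\tau,\qquad\E\max_i|N\gamma_i^S-F^S(x_i)|\leq\CC\tau.
\end{equation}

Let $\mathcal{H}$ consist of the constant $1$ and the functions obtained from $f$ as follows. Each site $u\in I$ is left free, or is frozen at a particle value $x_i^u$, or is given a label $S\ni u$. The sites with label $S$ are then integrated against their joint marginal under $F^S\cdot\rho_k$. There are at most $1+(2N)^{|I|}$ such functions, and each involves at most $|I|$ of the particles. Given those particles, the others are independent samples of $\rho_k$. Hoeffding's inequality and a union bound give
$$
\E\max_{h\in\mathcal{H}}\Big|\frac1N\sum_i(F^Sh)(x_i)-\rho_k(F^Sh)\Big|\leq CM\Big(\sqrt{\frac{|I|\log(2N)}N}+\frac{|I|}N\Big)\leq\CC\tau.
$$
Together with (\ref{eq:weights}), this shows that
\begin{equation}\label{eq:RS}
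R_S:=\max_{h\in\mathcal{H}}\Big|\sum_i\gamma_i^Sh(x_i)-\rho_k(F^Sh)\Big|\qquad\text{satisfies}\qquad\E[R_S\,|\,\mathcal{F}_{k-1}]\leq\CC\tau.
\end{equation}

Pass from $\hat\pi_k$ to $\Phi_k\hat\pi_{k-1}$ by replacing one ordinary piece at a time. The test function at each replacement is a convex combination of members of $\mathcal{H}$. So replacing a piece with label $S$ changes the integral of $f$ by at most $2R_S/\gamma^S$. Given the ensemble, a site gets the label $S$ with probability at most $\gamma^S$. Hence
\begin{equation}\label{eq:onestep}
\E|\hat\pi_k(f)-\Phi_k\hat\pi_{k-1}(f)|\leq\sum_{v\in I}\sum_{S\ni v}2\,\E R_S\leq\CC\tau.
\end{equation}

\textit{Step 2: the following update.} Let $Q_k(v)$ be the piece of $v$ at step $k$. If $F>0$ depends only on $J$, then
\begin{equation}\label{eq:bayes}
\|F\cdot\rho-F\cdot\rho'\|_J\leq\frac{2\sup F}{\rho(F)}\|\rho-\rho'\|_J.
\end{equation}
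Apply this with $\rho=\rho_{k+1}$, $\rho'=\Pred\Phi_k\hat\pi_{k-1}$, $J=B(v,2b)$ and $F=F^{S(v)}$ at step $k+1$. The quantity $\|\rho-\rho'\|_J$ is $\mathcal{F}_k$-measurable. Its mean is at most $\CC\tau$, by (\ref{eq:onestep}) and (\ref{eq:smooth}). By (\ref{eq:RS}) with $h=1$,
$$
\E\Big[\frac{\mathbf{1}\{v\text{ not scattered}\}}{\rho_{k+1}(F^{S(v)})}\,\Big|\,\mathcal{F}_k\Big]\leq\sum_{S\ni v}\frac{\rho_{k+1}(F^S)+\CC\tau}{\rho_{k+1}(F^S)}\leq\CC.
$$
Scattered sites contribute no difference. Thus
$$
\E\|\Phi_{k+1}\hat\pi_k-\Phi_{k+1}\Phi_k\hat\pi_{k-1}\|_{Q_{k+1}(v)}\leq\CC\tau.
$$

\textit{Step 3: later updates.} Suppose $\nu$ and $\nu'$ are products over the pieces of step $j-1$ that differ only on one piece $Q$. For $|h|\leq1$ we can write $(F^S\cdot\Pred\nu)(h)=\nu(G_h)/\nu(G_1)$, where
$$
G_h(x^Q)=\int h(z)F^S(z)\,p(x,z)\,\psi(dz)\,(\B^{V\setminus Q}\nu)(dx^{V\setminus Q}).
$$
The same formula holds for $\nu'$, with the same $G_h$. We have $|G_h|\leq G_1$. At most $\Delta\ell^q$ factors of $p$ involve $x^Q$, so $\sup G_1/\inf G_1\leq\varepsilon^{-2\Delta\ell^q}$, whatever $F^S$ is. Changing one piece at a time, we conclude that for any two products over these pieces,
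$$
\|\Phi_j\nu-\Phi_j\nu'\|_{Q_j(v)}\leq2\varepsilon^{-2\Delta\ell^q}\sum_{u\in B(v,3b)}\|\nu-\nu'\|_{Q_{j-1}(u)}.
$$
At most $\ell$ such updates multiply the largest mean error by at most $\exp(C\ell(\ell^q+\log b))$. This is at most $\CC$, since $\ell\log b\leq\ell^2+(\log b)^2$.

Finally,
$$
\hat\pi_n-\tilde\pi_n=\sum_{k=n_0+1}^n\big(\Phi_n\cdots\Phi_{k+1}\hat\pi_k-\Phi_n\cdots\Phi_k\hat\pi_{k-1}\big).
$$
Step 1 bounds the term $k=n$. Steps 2 and 3, summed over the sites of $I$, bound the others.
\end{proof}

\subsection{Decay of Correlations}

We unfold the ideal filter into a graphical model, in the spirit of the computation tree of \cite{rvh}. A \textit{network} is a finite set of vertices, each carrying a variable and a measure, together with nonnegative factors that join sets of vertices. Its law is the normalised product of all these. It \textit{represents} $\nu$ if it has one distinguished vertex for each site and these vertices have joint law $\nu$. Factors are of two kinds, called \textit{transition} and \textit{wild}.

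\begin{itemize}
\item At level $n_0$ take one vertex for each site. If $n_0=0$ these carry point masses. Otherwise they carry the marginals of the finitely supported measure $\hat\pi_{n_0}$, and one wild factor gives them their joint law.
\item To pass from $\nu$ to $\Pred\nu$, add a level with one vertex for each site $v$, carrying $\psi^v$. Join it to the distinguished vertices of $B(v,r)$ by the transition factor $p^v$.
\item To represent $\Phi_k\nu$, take a separate copy of the network for $\Pred\nu$ for each ordinary piece $Q$. In that copy, following (\ref{eq:factor}), multiply the measures at the top vertices in $\overline K$ by $g_k^u$, and add the wild factor $H^S$. Its distinguished vertices are the top vertices in $Q$. Add an isolated vertex for each scattered site.
\end{itemize}

A step of a path moves between two vertices of one factor. The network for $\tilde\pi_n$ has the following property.
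\begin{quote}
(W) A path from a distinguished vertex needs at least $\ell$ transition steps before it reaches a vertex of a wild factor.
\end{quote}
Indeed, a transition step changes the level by at most $1$ and the site by at most $2r$. The bottom wild factor, when present, lies $\ell$ levels down. A factor $H^S$ lies in a copy that can be entered only through its piece $Q$, and all its sites are at distance more than $2r\ell$ from $Q$.

We use a two-copy percolation argument, combining the ideas of \cite{edwards,vdberg}. Let $X,X'$ be independent samples of a network. Given $X,X'$, declare each transition factor $p$ \textit{closed}, independently, with probability $\varepsilon^2/(p(X)p(X'))\geq\varepsilon^4$. All remaining factors are \textit{open}. Given the set of open factors, a closed factor contributes the constant $\varepsilon^2$ to the joint weight. An open transition factor contributes $p(X)p(X')-\varepsilon^2$. So the conditional law is a product over the open clusters, and it is invariant under exchanging $X$ and $X'$ on any one cluster.

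Any $j$ distinct transition factors are all open with probability at most $(1-\varepsilon^4)^j$. A vertex lies in at most $\Delta+1$ transition factors, each with at most $\Delta$ other vertices. By (\ref{eq:weak}),
\begin{equation}\label{eq:paths}
\text{the mean number of open paths from a given vertex through $j$ distinct transition factors is at most }4^{-j}.
\end{equation}

\begin{lemma}\label{lem:corr}
For every realisation of $\tilde\pi_n$, and all $v\sim v'$ in one cell, the functions $W^v,W^{v'}$ of step $n+1$ satisfy
$$
\|W^v\cdot\Pred\tilde\pi_n-W^{v'}\cdot\Pred\tilde\pi_n\|\leq C\|\nabla\phi\|.
$$
\end{lemma}

\begin{proof}
For $t\in[0,1]$ let $\nu_t=\big((W^v)^{1-t}(W^{v'})^t\big)\cdot\Pred\tilde\pi_n$. The tilt is a product of single-site functions. So $\nu_t$ is represented by the network for $\Pred\tilde\pi_n$, with different measures at the top vertices. Write $u\leftrightarrow u'$ if the top vertices at the sites $u,u'$ lie in one open cluster. By the exchange symmetry,
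$$
|\mathrm{Cov}_{\nu_t}(\log g_{n+1}^u,\log g_{n+1}^{u'})|\leq2(\log\kappa)^2\,\Prob(u\leftrightarrow u').
$$

We claim that $\sum_{u'}\Prob(u\leftrightarrow u')\leq2$. A shortest open path from $u$ to $u'$ uses distinct factors. It consists of steps through the top transition factors and of excursions inside the networks of the pieces of step $n$. Each excursion begins and ends at distinguished vertices of one piece. By (W), its first $\ell$ steps are transition steps. Replace each excursion longer than $\ell$ by its first $\ell$ steps, followed by a jump to its endpoint. There are at most $\ell^q$ choices for this endpoint. The path becomes a sequence of moves, each either one transition step or $\ell$ transition steps and a jump. All the transition factors involved are distinct and open. Counting as in (\ref{eq:paths}), the mean number of such sequences from $u$ is at most $\sum_{j\geq0}(1/4+\ell^q4^{-\ell})^j\leq2$. This proves the claim.

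Now $\log(W^{v'}/W^v)=\sum_uh(u)\log g_{n+1}^u$ with $\|h\|_2\leq\|\nabla\phi\|$. Using $2|h(u)h(u')|\leq h(u)^2+h(u')^2$, its variance under $\nu_t$ is at most $4(\log\kappa)^2\|\nabla\phi\|^2$. For $|f|\leq1$ it follows that
$$
\Big|\frac d{dt}\nu_t(f)\Big|=\big|\mathrm{Cov}_{\nu_t}\big(f,\log(W^{v'}/W^v)\big)\big|\leq2|\log\kappa|\,\|\nabla\phi\|.\qedhere
$$
\end{proof}

\subsection{Bounding the Bias}\label{sec:bias}

For $k\geq1$, call $(k,u)$ a \textit{defect} if at step $k$ the site $u$ is scattered or has a neighbour in a different piece. Let $v\sim v'$ lie in one cell. By (\ref{eq:weights}),
$$
\E\sum_i|\tilde w_i^v-\tilde w_i^{v'}|\leq\E\|W^v\cdot\rho_k-W^{v'}\cdot\rho_k\|+\CC\tau.
$$
The norm on the right depends only on the marginal of $\rho_k$ on $B(v,2b)$. By (\ref{eq:bayes}) and Lemma \ref{lem:variance}, we may replace $\rho_k$ by $\Pred\tilde\pi_{k-1}$ at a cost of $\CC\tau$. Lemma \ref{lem:corr} and (\ref{eq:cut}) then bound the probability of a seam inside a cell that is not scattered. Scattering has probability $1-\alpha\leq C\eta$. Averaging now over the shift as well, we obtain
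\begin{equation}\label{eq:defect}
\Prob\big((k,u)\text{ is a defect}\big)\leq\beta:=C\big(\|\nabla\phi\|+1/\ell+\eta\big)+\CC\tau.
\end{equation}

Fix $n\geq1$ and $v$. Let $\mathcal{B}_j$ be the set of $(k,u)$ with $\max(n-j,0)\leq k\leq n$ and $d(u,v)\leq2rj$.

\begin{lemma}\label{lem:bias}
If $1\leq j<\ell$ and $\mathcal{B}_j$ contains no defect, then $\|\tilde\pi_n-\pi_n\|_{\{v\}}\leq2\cdot4^{-j}$.
\end{lemma}

\begin{proof}
The exact filter $\pi_n$ is represented by the space--time network. It has vertices $(k,u)$, point masses at level $0$, measures $g_k^u\psi^u$ at levels $k\geq1$, and the transition factors.

At each step $k\geq1$ occurring in $\mathcal{B}_j$, the connected set $B(v,2rj)$ lies in a single ordinary piece. Follow the nested copies belonging to these pieces. This identifies $\mathcal{B}_j$ with a set of vertices in the network for $\tilde\pi_n$. By (\ref{eq:factor}), and because $j<\ell$, these vertices carry the same measures as in the exact network and meet no wild factor. Call $(k,u)\in\mathcal{B}_j$ \textit{inner} if $k>n-j$ and $d(u,v)\leq2r(j-1)$. The factors meeting an inner vertex have all their vertices in $\mathcal{B}_j$, and they are the same in both networks.

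Take independent samples $X,X'$, one from each network, and declare these common factors open or closed as above. On the event that the cluster of $(n,v)$ contains only inner vertices, $X$ and $X'$ are conditionally exchangeable on that cluster. On the complementary event there is an open path of at least $j$ steps from $(n,v)$. By (\ref{eq:paths}) this has probability at most $4^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $j^*$ be the largest $j\in\{1,\dots,\ell-1\}$ for which $\mathcal{B}_j$ has no defect, or $0$ if there is none. By Lemma \ref{lem:bias} and (\ref{eq:defect}),
$$
\E\|\tilde\pi_n-\pi_n\|_{\{v\}}\leq2\,\E\,4^{-j^*}\leq2\cdot4^{1-\ell}+2\sum_{j=1}^{\ell-1}4^{1-j}|\mathcal{B}_j|\,\beta\leq C\beta.
$$
Adding the bound of Lemma \ref{lem:variance} completes the proof.
\end{proof}

\subsection{Choosing the Taper}\label{sec:conseq}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
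Since $\Err\leq2$, we may assume that $N$ is large, and there is nothing to prove in (b) for $q\geq3$. Part (a) is (\ref{eq:shift}) with $\ell=\lfloor c(\log N)^{1/q}\rfloor$ and $c$ small. For (b), write $d=d(u,v)$.

For $q=1$ take
$$
\phi_v(u)=\min\big(1,\,2(1-d/b)_+\big),\qquad b=\lfloor c\log N\rfloor,\qquad\ell=\lceil\sqrt b\rceil.
$$
Then $\|\nabla\phi\|^2\leq C/b$.

For $q=2$ take the logarithmic profile familiar from spin-wave estimates \cite{mcbryan},
$$
\phi_v(u)=\min\Big(1,\,\frac{2\log_+(b/d)}{\log b}\Big),\qquad b=\lfloor c\sqrt{\log N}\rfloor,\qquad\ell=\lceil\log b\rceil.
$$
There are at most $4d$ sites at distance $d\geq1$, so $\|\nabla\phi\|^2\leq C\sum_{d\leq b+1}d\,(d\log b)^{-2}\leq C/\log b$.

In both cases $\eta=0$ for large $b$. For small $c$, the last term of Theorem \ref{thm:upper} is at most $N^{-1/6}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:energy}]
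The lower bound is Theorem \ref{thm:lower} with $k=1$. For the upper bound, note that
$$
1-\phi_v(u)=\phi_u(u)-\phi_v(u)\leq d(u,v)\|\nabla\phi\|,
$$
so $\eta\leq C\ell^{q+1}\|\nabla\phi\|$. If $0<\|\nabla\phi\|\leq1$, apply Theorem \ref{thm:upper} with $\ell=\lceil\|\nabla\phi\|^{-1/(q+2)}\rceil$ and let $N\to\infty$. If $\|\nabla\phi\|=0$, let $\ell\to\infty$ after $N$. The remaining case is trivial.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:standard}]
In (a) the energy is at least $1$. In (b), as $b\to\infty$ and uniformly for $1\leq k\leq2\sqrt b$,
$$
\|\phi-\phi(\cdot-k\mathbf{e}_j)\|_2^2=(1+o(1))\,k^2b^{q-2}\int|\partial_j\varphi|^2.
$$
Apply Theorem \ref{thm:lower} with $k=\lceil\sqrt b\rceil$ if $q=1$, and with $k=1$ if $q\geq2$. For the upper bound when $q=1$, we have $\varphi'(0)=0$, so $\eta\leq C\ell^3/b^2$. Apply Theorem \ref{thm:upper} with $\ell=\lceil\sqrt b\rceil$ and let $N\to\infty$.
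\end{proof}

\section{Concluding Remarks}

Overlapping and tapered windows were introduced to remove the boundary bias of the blocked particle filter. We have shown that the seams they leave are governed by the Dirichlet energy of the taper. They give a dimension-free and spatially homogeneous approximation exactly in dimensions one and two. In every dimension they are less accurate in the worst case than randomly shifted disjoint blocks with the same number of particles.

These results have definite limits. The rates are worst-case rates over the model class of \cite{rvh}, and the constants are not tuned for small ensembles. The upper bounds need weak interactions. The lower bounds concern filters that recombine particles and then sample independently from the result, as in \cite{rvh,bb}. They do not cover methods that use the transition density in the update or that move the particles by jittering, interpolation or Kalman-type transforms. The bounds for tapered filters also do not cover tapers adapted to the ensemble. Whether such devices remove the obstruction in three dimensions remains to be determined case by case.

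\end{document}
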